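# How Many Attempts Does Adaptation Take? Budget and Risk for Classification in the Posterior Drift Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive nearest neighbor classifier tries many neighborhood sizes before it predicts. Liu, Li and Shang (2020) counted these attempts in the posterior drift model and reduced their number to $n$, the larger of the source and target sample sizes. We determine how small the number can be under their assumptions, for classifiers that see the data only through attempts at the query point. Attempts may be sequential and randomized. With a fixed budget of $M$ attempts, adapting to all parameters at once divides the sample sizes by an explicit factor, which we find up to $n^{o(1)}$. It equals $n^{1/(M+1)}$ when there is one sample, and it has a phase transition in the size of the second. To attain the minimax rate up to logarithms, order $\log n/\log\log n$ attempts are necessary and sufficient. If attempts are replaced by sequential one-bit tests of arbitrarily weighted label sums, the number needed falls to $(1+o(1))\log_2\log n$.

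*Keywords:* Transfer Learning, Nearest Neighbors, Lepski's Method, Query Complexity

## 1 Introduction

Transfer learning uses data from a source distribution $P$ to classify under a target distribution $Q$. In the posterior drift model studied by Cai and Wei (2021), the two distributions share a Bayes classifier but differ in signal strength. The best number of nearest neighbors then depends on unknown smoothness and signal exponents. The usual remedy, in the spirit of Lepski's method, is to increase $k$ until the $k$NN vote becomes significant (Cai and Wei, 2021; Balsubramani et al., 2019).

The closest work to ours is Liu, Li and Shang (2020), who treat the number of *attempts* in this search as its computational cost. They lower it from the $n_P+n_Q$ of Cai and Wei to $\max(n_P,n_Q)$. Liu, Xu and Shang (2021) shorten the search by early stopping in a distributed model without drift. A logarithmic number of candidates can be obtained from a geometric grid, a standard device (Lepski, Mammen and Spokoiny, 1997; Agarwal, Bartlett and Duchi, 2012).

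These are all upper bounds on the length of the search. We know of no lower bound, and in particular of nothing that rules out a binary search over $k$. This paper asks what risk a given number of attempts can buy.

**Terminologies and Notation.** The index $s$ ranges over $\{P,Q\}$. Put $n=\max(n_P,n_Q)$ and $n'=\max\{1,\min(n_P,n_Q)\}$. Limits are taken along an arbitrary sequence of sample sizes with $n\to\infty$, and the dimension $d$ is fixed. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the sample sizes. We write $\lambda$ for Lebesgue measure and $B(x,r)$ for a Euclidean ball.

### 1.1 Classification with a budget

We observe independent samples of sizes $n_P$ and $n_Q$, drawn i.i.d. from $P$ and $Q$ on $[0,1]^d\times\{0,1\}$. Let $\eta_s$ be the regression functions and $g_s=\eta_s-1/2$. The excess risk is
$$\mathcal R_Q(\hat f)=2\int |g_Q(x)|\;\mathbb P\big(\hat f(x)\ne \mathbb I(g_Q(x)\ge0)\big)\,dQ_X(x).$$
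Let $\hat\eta_{s,k}(x)$ be the mean label of the $k$ nearest neighbors of $x$ in sample $s$. We consider two ways of consulting the data.

- An **attempt** at $x$ names a pair $(k_P,k_Q)$; either sample may be skipped. It returns each $\hat\eta_{s,k_s}(x)$ and the distance from $x$ to the $k_s$th neighbor. An *$M$-attempt classifier* makes at most $M$ attempts at the query point and has no other access to the data.
- A **linear test** names real weights $w_i$ and an interval. It returns one bit, which says whether $\sum_i w_iY_i$ lies in the interval. The sum runs over both samples, and the weights and interval may depend on $x$ and on all covariates. An *$M$-test classifier* makes at most $M$ such tests per prediction and has no other access to the labels.

In both cases the classifier may randomize, and each choice may depend on earlier answers. Thresholding any linear smoother is a linear test.

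The budget counts calls to whoever holds the data. It does not count arithmetic operations, and it allows no free preprocessing of the labels.

### 1.2 Our Contributions

We work over the classes of Liu, Li and Shang, recalled in Section 3.1. A classifier has *price* $\Lambda$ if it attains, up to logarithms, the minimax rate for sample sizes $n_P/\Lambda$ and $n_Q/\Lambda$.

Our first result concerns a fixed number $M$ of attempts. The smallest price attainable simultaneously for all parameter values is, up to a factor $n^{o(1)}$,
$$\Lambda_M=\max\Big\{\big(n\,n'^{-\frac d{d+2}}\big)^{\frac1{M+1}},\ \ n^{\frac{2}{(d+2)M+2}}\Big\}. \tag{1.1}$$
With one sample, $M$ attempts therefore make $n$ observations worth $n^{M/(M+1)}$. A second sample lowers the price until $n'=n^{(d+2)M/((d+2)M+2)}$, and has no effect on it afterwards. The lower bound is proved with margin exponent $\alpha=0$.

Our second result is that order $\log n/\log\log n$ attempts are necessary and sufficient to lose only logarithms. Sufficiency follows from a geometric grid, so the content is that no sequential search improves on this order. A classifier with a smaller order of attempts fails for almost every pair of margin and smoothness exponents with $\alpha\beta<1$.

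Our third result is that linear tests do permit a binary search. A randomized classifier with $(1+o(1))\log_2\log n$ tests loses only logarithms, and the leading constant cannot be improved by any choice of weights.

## 2 Two Adaptive Classifiers

Put $\tau=\log^{3/4}n$. Given grids $\mathcal K_s\subset\{1,\dots,n_s\}$, list the pairs $(s,k)$ with $k\in\mathcal K_s$ and $k>\tau^2$ in nondecreasing order of $k/n_s$. Call them $(s_1,k_1),\dots,(s_J,k_J)$, and set
$$Z_i=2\sqrt{k_i}\,\big(\hat\eta_{s_i,k_i}(x)-1/2\big).$$

> **Algorithm 1 (grid search).** Compute all $Z_i$, using $\max_s|\mathcal K_s|$ attempts. Find the first $i$ with $|Z_i|>\tau$ and output $\mathbb I(Z_i>0)$. If there is none, output $1$.

This is the familiar first-significant-vote rule. One cannot simply bisect for the first significant index, because labels in a large ball may cancel. An insignificant vote does not say whether $k$ is too small or too large.

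The statement "one of $Z_1,\dots,Z_i$ is large" is monotone in $i$, and a random linear combination can check it. Define $\mathrm{Test}(i)$ by drawing fresh independent $\xi_1,\dots,\xi_i$, uniform on $[-1,1]$. The test *fires* if
$$\Big|\sum_{l\le i}\xi_lZ_l\Big|>2J\tau .$$
This is a single linear test, and $\mathrm{Test}(0)$ never fires.

> **Algorithm 2 (bisection).** Let $\mathcal K_s$ consist of the powers of two up to $n_s$. Put $m=\lceil\log_2J\rceil$, $m_1=\lceil m^{1/2}\rceil$, $m_2=\lceil m^{1/4}\rceil$ and $(i_-,i_+)=(0,J)$. Run $\lceil m/m_1\rceil+m_2$ phases, each with two steps.
>
> 1. Do the following $m_1$ times, as long as $i_+-i_->1$. Run the test at $\lfloor(i_-+i_+)/2\rfloor$. This midpoint replaces $i_+$ if the test fires, and $i_-$ otherwise.
> 2. Run $\mathrm{Test}(i_-)$ $m_2$ times. If it ever fires, restore $(i_-,i_+)$ to its value at the start of the phase.
>
> Let $\hat\imath$ be the smallest index at which any test fired, or $J$ if none did. Output $\mathbb I(\sum_{l\le\hat\imath}Z_l\ge0)$.

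Bisecting on random fingerprints of prefixes is borrowed from communication protocols for comparing integers (Nisan, 1993). Checking and backtracking come from noisy binary search (Feige et al., 1994).

## 3 Asymptotic Theory

### 3.1 Assumptions and the Price of Adaptation

**Assumption 1 (strong density).** $P_X$ and $Q_X$ have a common support $\Omega$, on which their densities lie between $c_\lambda$ and $1/c_\lambda$. Moreover, $\lambda(\Omega\cap B(x,r))\ge c_\lambda\lambda(B(x,r))$ for $x\in\Omega$ and $r<r_\lambda$.

**Assumption 2 (smoothness).** $|g_s(x)-g_s(y)|\le C_\beta\|x-y\|^{\beta_s}$ on $\Omega$, where $\beta_P,\beta_Q\in[0,1]$ are not both zero.

**Assumption 3 (margin).** $Q_X(|g_Q|<t)\le C_\alpha t^\alpha$ for $t>0$, where $\alpha\ge0$.

**Assumption 4 (relative signal).** On $\Omega$, $g_Pg_Q\ge0$ and $|g_P|\ge C_\gamma|g_Q|^\gamma$, where $\gamma>0$. If $\beta_P>\gamma\beta_Q$, then also $|g_P|\le C_\gamma^{-1}|g_Q|^\gamma$.

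Write $\theta=(\alpha,\beta_P,\beta_Q,\gamma)$, and let $\Pi(\theta)$ be the resulting class, with the other constants suppressed. Put
$$\beta=\max(\beta_Q,\beta_P/\gamma),\qquad \gamma_P=\gamma,\quad\gamma_Q=1,\qquad b_s=\gamma_s\beta .$$
Then $\beta_s\le\min(1,b_s)$ and $\min(b_P,b_Q)\le1$. Conversely, every positive pair $(b_P,b_Q)$ with minimum at most one arises, from $\gamma=b_P/b_Q$ and $\beta_s=\min(1,b_s)$. Define
$$h_\theta(\Lambda)=\min_{s:\,n_s>0}(\Lambda/n_s)^{\frac1{2b_s+d}},\qquad \Phi_\theta(\Lambda)=h_\theta(\Lambda)^{\beta(1+\alpha)}. \tag{3.1}$$
For $\alpha\beta\le d$, $\Phi_\theta(1)$ is the minimax rate given by Liu, Li and Shang. Their bound for $n$ attempts is $\Phi_\theta(\log^2n)$. Our proofs use neither result.

We say that $\hat f$ has **price $\Lambda$ at $\theta$** if, for each choice of the suppressed constants, there is $C$ such that
$$\sup_{\Pi(\theta)}\mathcal R_Q(\hat f)\le\Phi_\theta(\Lambda)\log^Cn\quad\text{for all large }n.$$
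It is **adaptive** if it has price $1$ at every $\theta$. It **fails at $(\alpha,\beta,\gamma)$** if it has price $1$ at no $\theta$ with these values.

### 3.2 A Budget of Attempts

**Theorem 1.** For every $\theta$, Algorithm 1 satisfies
$$\sup_{\Pi(\theta)}\mathcal R_Q(\hat f)\lesssim H^{\beta(1+\alpha)},\qquad H=\min_{s,\ k\in\mathcal K_s}\max\Big\{(k/n_s)^{\frac1d},\,(\tau^2/k)^{\frac1{2b_s}}\Big\}.$$
In particular, the following hold.

(a) For $j=1,\dots,M$, use $k=\lceil\Lambda_M^j\rceil$ in the larger sample, and $k=\lceil\min(\Lambda_M^j,n'^{2/(d+2)})\rceil$ in the smaller one if it is nonempty. The classifier has price $\Lambda_M$ at every $\theta$.

(b) For $j=1,\dots,\lceil2\log n/\log\log n\rceil$, use $k=\min(n_s,\lceil\log^{j/2}n\rceil)$ in each nonempty sample. The risk is $\lesssim\Phi_\theta(\log^2n)$ at every $\theta$.

The grids in (a) use equal numbers of neighbors in the two samples, up to a cap. Liu, Li and Shang use numbers proportional to the sample sizes. The next theorem shows that no strategy improves the exponent in (a).

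**Theorem 2.** Fix $M\ge1$ and $\epsilon>0$. No $M$-attempt classifier has price $n^{-\epsilon}\Lambda_M$ at every $\theta$ with $\alpha=0$.

We do not determine the exact price when a value $\alpha>0$ is known in advance. However, the need for many attempts is not confined to $\alpha=0$ or to extreme exponents.

**Theorem 3.** Suppose $\liminf M\log\log n/\log n=0$, and fix $\gamma>0$. Every $M$-attempt classifier fails at $(\alpha,\beta,\gamma)$ for Lebesgue-almost every $(\alpha,\beta)$ with $\alpha\beta<1$.

### 3.3 Extension to Linear Tests

**Theorem 4.** Algorithm 2 makes at most $\log_2\log n+O((\log\log n)^{3/4})$ linear tests. For every $\theta$, it satisfies $\sup_{\Pi(\theta)}\mathcal R_Q(\hat f)\lesssim\Phi_\theta(\log^4n)$.

**Theorem 5.** Fix $\alpha\ge0$ and $\gamma>0$. A classifier fails at $(\alpha,\beta,\gamma)$ for almost every $\beta$ with $\alpha\beta<d$ in each of the following cases.

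(a) It is a $T$-test classifier whose tests do not depend on earlier answers, and $\liminf T\log\log n/\log n=0$.

(b) It is an $M$-test classifier, and $\liminf\,(M-\log_2\log n+\log_2\log\log n)=-\infty$.

Theorem 5 applies even when $\alpha$ and $\gamma$ are known. Table 1 collects the consequences, and all proofs are in the Appendix.

*Table 1. Budgets for adaptivity. Constants in the last column may depend on the classifier.*

| Access to the data | Sufficient | Necessary |
|---|---|---|
| Attempts, sequential or not | $\lceil2\log n/\log\log n\rceil$ | $c\log n/\log\log n$ |
| Linear tests, not sequential | $4\lceil2\log n/\log\log n\rceil$ | $c\log n/\log\log n$ |
| Linear tests, sequential | $\log_2\log n+O((\log\log n)^{3/4})$ | $\log_2\log n-\log_2\log\log n-C$ |

For the middle row, note that Algorithm 1 only compares each $Z_i$ with $\pm\tau$.

## Appendix: Proofs

Throughout, $n$ is taken sufficiently large.

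### A.1 Upper Bounds

Let $\epsilon_n=4ne^{-\tau^2/4}$, which decays faster than any power of $n$.

**Lemma 1.** There are $c_0,c_1\in(0,1)$ with the following property. Let $x\in\Omega$, $u=|g_Q(x)|^{1/\beta}>0$ and $\sigma=\operatorname{sign}g_Q(x)$. Let $I$ be the number of indices with $k_i/n_{s_i}\le c_1u^d$. With probability at least $1-\epsilon_n$,
$$\sigma Z_i\ge c_0\sqrt{k_i}\,u^{b_{s_i}}-\tau\qquad\text{for all }i\le I. \tag{A.1}$$

*Proof.* For small $c$, we have $\sigma g_s\ge cu^{b_s}$ on $\Omega\cap B(x,cu)$ for both $s$. If $\beta=\beta_Q$, this follows for $Q$ from smoothness, and then for $P$ from Assumption 4. Otherwise $b_P=\beta_P$ and $\sigma g_P(x)\ge C_\gamma u^{\beta_P}$. It then follows for $P$ from smoothness, and for $Q$ from the upper bound in Assumption 4.

For small $c_1$, this ball has mass at least $2c_1u^d$ under both marginals. For $i\le I$, Chernoff's bound shows that it contains $k_i$ points of sample $s_i$, except with probability $e^{-k_i/4}\le e^{-\tau^2/4}$. Given such covariates, Hoeffding's inequality gives (A.1) for $i$, except with probability $e^{-\tau^2/2}$. Sum over at most $2n$ indices. ∎

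**Proof of Theorem 1.** We may assume $H<1$, so that the pair attaining $H$ appears in the list, say at index $i^*$. If $u\ge C_0H$ with $C_0$ large, then $i^*\le I$ and (A.1) gives $\sigma Z_{i^*}>\tau$. It also gives $\sigma Z_i>-\tau$ for $i\le i^*$, so the output is correct. By Assumption 3, the risk is $\lesssim H^{\beta(1+\alpha)}+\epsilon_n$. The last term is negligible because $H\ge n^{-1/d}$.

(a) Write $\Lambda=\Lambda_M\le n^{1/(M+1)}$ and $h=h_\theta(\Lambda)\le1$. It suffices to find a grid point, before rounding, with
$$h^{-2b_s}\le k\le n_sh^d. \tag{A.2}$$
For a sample attaining the minimum in (3.1), this interval is $[\kappa,\Lambda\kappa]$, where $\kappa=(n_s/\Lambda)^{2b_s/(2b_s+d)}\ge1$. It contains a grid point whenever $\kappa$ is at most the top of that sample's grid.

Let $b,b'$ be the exponents of the larger and smaller samples, and let $k'=\min(\Lambda^M,n'^{2/(d+2)})$. Definition (1.1) gives
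$$\Lambda^M\ge(n/\Lambda)^{2/(d+2)},\qquad \Lambda^{M+1}/n\ge k'^{-d/2}\ge n'^{-d/(d+2)}.$$

If only the smaller sample attains the minimum, then $b'<b$, so $b'\le1$. Hence $\kappa\le(n'/\Lambda)^{2/(d+2)}\le k'$, as required.

The remaining case is that the larger sample attains the minimum and $\kappa>\Lambda^M$. Then $b>1$, so $b'\le1$. Also $h^d=\Lambda\kappa/n>k'^{-d/2}$. This forces $k'>1$, so the smaller sample is nonempty, and it gives $h^{-2b'}\le h^{-2}<k'\le n'h^d$. Thus (A.2) holds at $k'$.

(b) Let $s$ attain $h=h_\theta(\log^2n)$. Its grid has a point between $n_sh^d/\log^{1/2}n=\tau^2h^{-2b_s}$ and $2n_sh^d$. So $H\lesssim h$. ∎

**Proof of Theorem 4.** The number of tests is at most $(\lceil m/m_1\rceil+m_2)(m_1+m_2)+1=m+O(m^{3/4})$. Since $J\asymp\log n$, we have $m=\log_2\log n+O(1)$.

Let $s$ attain $h=h_\theta(\log^4n)$. Fix $x$ with $u\ge h$, and fix data satisfying (A.1). We have $n_su^{d+2b_s}\ge(u/h)\log^4n$. Hence the largest power of two not exceeding $c_1n_su^d$ is listed, at some index $l_0\le I$, and
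$$\sigma Z_{l_0}\ge c\,(u/h)^{1/2}\log^2n>2J\tau .$$

Suppose $\hat\imath\le I$. Then $\sum_{l\le\hat\imath}|Z_l|>2J\tau$, because either a test fired at $\hat\imath$ or $\hat\imath=J\ge l_0$. By (A.1), $\sigma Z_l\ge|Z_l|-2\tau$ for $l\le I$. So the output is correct.

Call a test at an index $i\ge I$ a *miss* if it does not fire. We claim that $\hat\imath>I$ requires at least $m_2$ misses. Suppose $\hat\imath>I$ and there are fewer. No test fires at an index $\le I$, so $i_+>I$ throughout. Consider a phase that starts with $i_-<I$, as the first one does.

- If step 1 ends with $i_-<I$, the phase is kept.
- Otherwise step 1 contained a miss. The phase is then undone, since step 2 cannot produce $m_2$ further misses.

So every phase starts and ends with $i_-<I$, and at least $\lceil m/m_1\rceil$ phases are kept. The search therefore ends with $i_+=i_-+1\le I$, a contradiction.

Condition on the past and on all multipliers except $\xi_{l_0}$. A test then misses with probability at most $2J\tau/|Z_{l_0}|\lesssim(h/u)^{1/2}\log^{-1/4}n$. There are $O(\log\log n)$ tests. A union bound over sets of $m_2$ tests shows that the error probability at $x$ is at most $(h/u)^{m_2/2}+\epsilon_n$.

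Apply Assumption 3 on $\{u<h\}$ and on each set $\{2^jh\le u<2^{j+1}h\}$. This gives
$$\mathcal R_Q(\hat f)\lesssim h^{\beta(1+\alpha)}\sum_{j\ge0}2^{j\beta(1+\alpha)-jm_2/2}+\epsilon_n\lesssim h^{\beta(1+\alpha)},$$
because $m_2\to\infty$. ∎

### A.2 What Attempts Can See

In Sections A.2–A.4, both marginals are uniform on $[0,1]^d$.

**Lemma 2.** Let $\phi$ be $C$-Lipschitz, with $|\phi|^{b_s}\le1/4$ for both $s$ and $\lambda(|\phi|<u)\le Cu^{\alpha\beta}$ for $u>0$. Then $g_s=\operatorname{sign}(\phi)|\phi|^{b_s}$ defines a member of $\Pi(\theta)$, with constants depending only on $C,\theta,d$.

*Proof.* The map $v\mapsto\operatorname{sign}(v)|v|^{b_s}$ is $\beta_s$-Hölder on $[-1,1]$. Also $|g_P|=|g_Q|^\gamma$ and $\{|g_Q|<t\}=\{|\phi|<t^{1/\beta}\}$. ∎

Consider a run of an $M$-attempt classifier at $x$. Let $r_1<r_2<\cdots$ be the distinct distances returned for sample $s$, and put $r_0=0$. The *shells* of that sample are the sets $S=\{y\in[0,1]^d:r_{i-1}<\|y-x\|<r_i\}$. For functions $f=(f_P,f_Q)$, define
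$$V_x=\max_s\ \max_{\text{shells }S\text{ of }s}\ \frac{n_s}{\lambda(S)}\Big(\int_Sf_s\Big)^2 .$$

**Lemma 3.** Let $M\le\log n$, $|g_s^0\pm f_s|\le1/4$ and $|f_s|\le\log^{-3}n$. Let $\mathbb P_0$ be the law under $g^0$, and let $\mathcal R_\pm$ be the risks under $g^0\pm f$. Then
$$\mathcal R_++\mathcal R_-\ge\int_{\{g^0_Q=0\}}|f_Q(x)|\,\Big(\mathbb P_0(V_x\le\log^{-4}n)-\frac1n\Big)\,dx .$$

*Proof.* Fix $x$ and the random seed. Let each attempt also reveal the label of the $k_s$th neighbor.

First fix the requested ranks and condition on their distances, whose law does not depend on the regression functions. The $N$ points strictly inside a shell $S$ are i.i.d. uniform on $S$. Their label sum $W$ is $\mathrm{Bin}(N,p)$ under $g^0$ and $\mathrm{Bin}(N,p\pm\Delta)$ under $g^0\pm f$. Here $p$ is the mean of $1/2+g_s^0$ on $S$, and $\Delta$ is the mean of $f_s$ on $S$.

These sums and the revealed boundary labels are independent. Hence each shell, together with its outer boundary label, contributes at most
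$$C\big(|\Delta|\,|W-Np|+N\Delta^2+\log^{-3}n\big) \tag{A.3}$$
in absolute value to the log likelihood ratios $\log\mathcal L_\pm$.

The event that the classifier selects a given sequence of ranks is determined by the answers at those ranks. So the likelihood ratio of the sequential transcript is the same product, evaluated at the selected ranks.

With $\mathbb P_0$-probability at least $1-1/n$, the shell between *every* pair of ranks satisfies
$$|W-Np|\le2\sqrt{N\log n},\qquad N\le2n_s\lambda(S)+24\log n .$$
For one pair, the first inequality fails with probability at most $2n^{-8}$, by Hoeffding's inequality. For the second, $\lambda(S)$ has the law of the $(N+1)$th of $n_s$ uniform order statistics. Thus $\mathbb P(\lambda(S)<N/(2n_s))\le e^{-N/6}$, which is at most $n^{-4}$ when $N>24\log n$. There are $O(n^2)$ pairs.

If also $V_x\le\log^{-4}n$, then $N\Delta^2\lesssim\log^{-4}n$ for each selected shell. By (A.3), $|\log\mathcal L_\pm|\lesssim M\log^{-3/2}n$, so $\mathcal L_\pm\ge1/2$.

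Where $g_Q^0(x)=0\ne f_Q(x)$, the two Bayes labels are opposite. The two error probabilities therefore sum to at least $\mathbb E_0\min(\mathcal L_+,\mathcal L_-)$. Integrate against $2|f_Q|$. ∎

### A.3 Proof of Theorem 2

We construct $M+1$ problems, each visible only from its own window of radii. Some window must be left untried.

*Step 1: parameters.* Pass to a subsequence on which the same sample is the larger and $\log n'/\log n\to\nu$. Then $\log\Lambda_M/\log n$ tends to
$$\ell^*=\max\Big\{\frac{1-\nu d/(d+2)}{M+1},\ \frac2{(d+2)M+2}\Big\}\le\frac1{M+1}.$$
Fix a positive $\ell\in(\ell^*-\epsilon/2,\ell^*)$ and a small $\omega>0$. For $j=0,\dots,M$, define $u_j$, $h_j$ and $b_j>0$ by
$$u_j=j\ell+(j+1)\omega,\qquad h_j^d=n^{u_j+\ell-1},\qquad h_j^{2b_j}=n^{-u_j}.$$
Then $h_j$ is a negative power of $n$, the exponent $b_j$ does not depend on $n$, and $nh_j^{d+2b_j}=n^\ell$. For small $\omega$, we can choose $b'$ such that, for all $j$,
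$$\min(b_j,b')\le1,\qquad n'h_j^{d+2b'}\le n^{-\omega}. \tag{A.4}$$
Indeed, if $\ell<2/((d+2)M+2)$, then $(d+2)u_j<2(1-\ell)$. This says $b_j<1$, and we take $b'$ large. Otherwise $u_j+\ell\le(M+1)(\ell+\omega)<1-\nu d/(d+2)$, and we take $b'=1$.

Let $\theta_j$ have $\alpha=0$, exponent $b_j$ for the larger sample, and exponent $b'$ for the smaller. Take $0<\zeta<\omega/(2d+1)$, small enough that all $p_j=h_jn^{2\zeta}$ tend to zero. The windows
$$\mathcal W_j=\big[n^{(u_j-\zeta-1)/d},\ 3p_j\big]$$
are then disjoint.

*Step 2: a signal that large balls do not see.* Fix $j$, and write $h=h_j$, $p=p_j$ and $z=hn^\zeta$. Fix an integer $K>2/\zeta$. Define the Prouhet–Thue–Morse signs $e_l=\pm1$ by $\sum_{l<2^K}e_lt^l=\prod_{i<K}(1-t^{2^i})$.

Let $\psi(t)=\max\{0,\min(t,h-t)\}$. Let $\chi(y)=\prod_{i=1}^d\exp\{-1/(y_i(1-y_i))\}$ inside the cube and $\chi=0$ elsewhere. Every positive power of $\chi$ is smooth. With independent $U,U_i$ uniform on $[0,1]$, put
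$$a_i=(i+U+U_i/2)p,\qquad \phi(y)=\chi(y)\sum_{i\in\mathbb Z}\sum_{l<2^K}e_l\,\psi(y_1-a_i-lh).$$
The $i$th *packet* $[a_i,a_i+2^Kh]$ lies in the slot $[(i+U)p,(i+1+U)p)$. Take $g^0=0$ and $f_s=\operatorname{sign}(\phi)|\phi|^{b_s}$. By Lemma 2, both $f$ and $-f$ define members of $\Pi(\theta_j)$.

We claim that, for $r\le\sqrt d$,
$$\Big|\int_{B(x,r)}f_s\Big|\lesssim n^{-2}\quad\text{if no packet is within distance $z$ of }x_1\pm r. \tag{A.5}$$
Let $F(t)$ be the integral of $\chi^{b_s}$ over the section $\{y_1=t\}$ of the ball. Then
$$\int_{B(x,r)}f_s=\sum_i\int_0^h\psi(t)^{b_s}\sum_{l<2^K}e_lF(a_i+t+lh)\,dt .$$
We have $F(t)=0$ for $|t-x_1|>r$. For $|t-x_1|\le r-z$, write $x=(x_1,x')$ and $\varrho=(r-t+x_1)^{1/2}(r+t-x_1)^{1/2}$. Then
$$F(t)=\varrho^{d-1}\int_{\|v\|\le1}\chi^{b_s}(t,x'+\varrho v)\,dv,$$
which reads $F=\chi^{b_s}$ when $d=1$.

This is a smooth function of $(t,\varrho)$ with bounded derivatives, and the $i$th derivative of $\varrho$ in $t$ is $O(z^{-i})$. Hence $|F^{(K)}|\lesssim z^{-K}$. The sum over $l$ is a $K$-fold difference with steps $h,2h,\dots,2^{K-1}h$, so it is $O((h/z)^K)=O(n^{-2})$. Only $O(1/p)$ packets contribute, and (A.5) follows.

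*Step 3: the risk.* Under $\mathbb P_0$, the run at $x$ is independent of $U$ and the $U_i$. Condition on the run, on $U$, and on the $U_i$ of the slot containing $x_1$. This determines $f_Q(x)$.

For a radius $r>3p$, the $z$-neighborhoods of $x_1\pm r$ meet only other slots. So the condition in (A.5) holds for all such radii of the run, except with probability $O(Mz/p)=o(1)$.

Suppose it does hold, and that no radius of the larger sample lies in $\mathcal W_j$. Then every radius $r$ of either sample satisfies
$$n_sh^{b_s}\Big|\int_{B(x,r)}f_s\Big|\lesssim n^{-\zeta}.$$
For $r>3p$, use (A.5). Otherwise the left side is $\lesssim n_sh^{2b_s}r^d$, and we use the lower end of $\mathcal W_j$ for the larger sample and (A.4) for the smaller. Since $|\int_Sf_s|\le h^{b_s}\lambda(S)$, it follows that $V_x\lesssim n^{-\zeta}$.

The uniform offset $U$ gives $\mathbb E|f_Q(x)|\asymp\chi(x)^\beta h^\beta n^{-2\zeta}$. Average Lemma 3 over $\phi$ to get
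$$\sup_{\Pi(\theta_j)}\mathcal R_Q(\hat f)\gtrsim h_j^\beta n^{-2\zeta}\big(\pi_j-o(1)\big).$$
Here $\pi_j$ is the $\mathbb P_0$-probability that no radius of the larger sample lies in $\mathcal W_j$, for $x$ uniform on $[1/4,3/4]^d$.

There are at most $M$ such radii and $M+1$ disjoint windows. Thus some fixed $j$ has $\pi_j\ge1/(M+1)$ infinitely often. On the other hand,
$$\Phi_{\theta_j}(n^{-\epsilon}\Lambda_M)\le h_j^\beta\,n^{-\beta\epsilon/(3(2b_j+d))}.$$
The $\theta_j$ do not depend on $\zeta$. For $\zeta$ small, the risk therefore exceeds this rate by a power of $n$. ∎

### A.4 Proof of Theorem 3

We may assume $M\ge1$. Pass to a subsequence with $M\log\log n/\log n\to0$, and define $A$ by $\log A=(\log n\log\log n/M)^{1/2}$. Then
$$\log A/\log\log n\to\infty,\qquad M\log A/\log n\to0. \tag{A.6}$$
So $A=n^{o(1)}$, and $A$ exceeds every power of $\log n$.

For fixed $\gamma$, write $h_\beta=h_\theta(1)$. For $\beta<\beta'$ in a compact subset of $(0,\infty)$,
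$$\log(h_{\beta'}/h_\beta)\asymp(\beta'-\beta)\log n\asymp\log\big(h_\beta^\beta/h_{\beta'}^{\beta'}\big). \tag{A.7}$$
Indeed, $F(\beta)=\log(1/h_\beta)=\max_s\log n_s/(2\gamma_s\beta+d)$ is of order $\log n$. On each branch, $F'/F=-2\gamma_s/(2\gamma_s\beta+d)$ and $(\beta F)'/F=d/(2\gamma_s\beta+d)$.

It suffices to treat a compact rectangle of positive $(\alpha,\beta)$ on which $\beta<a<1/\alpha$ for a fixed $a$. Countably many such rectangles cover the region $0<\alpha\beta<1$.

*Step 1: construction.* Choose powers of two
$$h\in[Ah_\beta,2Ah_\beta),\qquad \rho\in[h_\beta^{\alpha\beta/d},2h_\beta^{\alpha\beta/d}).$$
Then $h\le\rho\to0$. Let $D=[1/2,1/2+\rho]^d$. Outside $D$, put $\phi(y)=(c\operatorname{dist}(y,D))^{a/\beta}$, with $c$ small and fixed.

Divide $D$ into cubes $G$ of side $h$, give them independent random signs $\sigma_G$, and cut each into two congruent boxes. Let $\phi$ be $\sigma_G$ times the distance to the box boundary on one box, and $-\sigma_G$ times that distance on the other.

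This $\phi$ is Lipschitz. Since $\alpha\beta\le\min(1,\beta/a)$, for $u\le1$ we have
$$\lambda(|\phi|<u)\lesssim u^{\beta/a}+\rho^d\min(1,u/h)\lesssim u^{\alpha\beta}.$$
Lemma 2 therefore applies. Write $g_s=g_s^0+f_s$, where $f_s$ is the part on $D$. The reference $g_s^0=(c\operatorname{dist}(\cdot,D))^{\gamma_sa}$ depends on $(\alpha,\beta)$ only through $\rho$. Also, $f_s$ integrates to zero on each $G$.

*Step 2: only shells of width near $h$ are informative.* We use the random-cell variance bound of discrepancy theory (Beck and Chen, 1987). Fix $x\in D$ and a run under $\mathbb P_0$. Intersect each shell with $B(x,1/4)$, discarding it if the intersection is empty. This preserves $\int_Sf_s$ and can only increase $V_x$.

A resulting shell with outer radius $r$ and width $w$ has $\lambda(S)\asymp wr^{d-1}$. Averaging over the signs gives
$$\mathbb E\Big(\int_Sf_s\Big)^2\le h^{2b_s}\sum_{G\text{ meeting }\partial S}\lambda(S\cap G)^2 .$$
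A sphere has area $O(h^{d-1})$ inside $G$, so the sum is $\lesssim wh^{d-1}\lambda(S)$. If $w\ge h$, only $O((r/h)^{d-1})$ cubes occur, so the sum is also $\lesssim h^{d+1}\lambda(S)/w$. Since $n_sh_\beta^{d+2b_s}\le1$, there is a constant $C_1$ with
$$\mathbb E\,\frac{n_s}{\lambda(S)}\Big(\int_Sf_s\Big)^2\le A^{C_1}\min(w/h,\,h/w).$$

Say that the run *hits* $\beta$ if one of its at most $2M$ widths has $|\log(w/h)|\le(C_1+1)\log A$. If it does not, Markov's inequality gives $V_x\le\log^{-4}n$, except with probability $2M\log^4n/A=o(1)$.

*Step 3: most parameters are not hit.* Let $q_n(\alpha,\beta)$ be the $\mathbb P_0$-probability of a hit, with $x$ uniform on $D$. The function $|f_Q|\le h^\beta$ does not depend on the signs, and its mean on $D$ is $\gtrsim h^\beta$. By Lemma 3,
$$\sup_{\Pi(\theta)}\mathcal R_Q(\hat f)\gtrsim\rho^dh^\beta\,\big(c-q_n-o(1)\big),\qquad \rho^dh^\beta\ge A^\beta\Phi_\theta(1). \tag{A.8}$$

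By (A.7), one run hits a set of $\beta$ of measure $O(M\log A/\log n)$. There are $O(\log n)$ possible values of $\rho$. Given $\beta$, each corresponds to an interval of $\alpha$ of length $O(1/\log n)$. Hence
$$\iint q_n\,d\alpha\,d\beta\lesssim M\log A/\log n\to0 .$$
By Fatou's lemma, $\liminf q_n=0$ almost everywhere. At each such point, (A.6) and (A.8) show that the classifier fails. ∎

### A.5 Proof of Theorem 5

Given $x$, the covariates and the seed, an $M$-test classifier is a binary tree with fewer than $2^M$ tests. So (b) follows from (a).

For (a), the idea is that one test can be sensitive to only a narrow range of smoothness values. A rough model has room for random coarse-scale terms, and these drown any test that is sensitive to a smoother model.

Pass to a subsequence and choose $A$ as in (A.6), with $T$ in place of $M$.

*Step 1: a common support.* Let $L=\lceil\log_2n\rceil$, and let $v$ be the least integer with $2^v\ge8L$. Let $E\subset[0,1)$ consist of the numbers whose first $L+v$ binary digits contain no run of $v$ equal digits. Let both marginals be the uniform law $\mu$ on $\Omega$, the closure of $E^d$.

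A dyadic interval that meets $E$ has at least a quarter of its length in $E$. To see this, require the next digit to differ from the last digit of the interval's prefix. A forbidden run then has conditional probability at most $(L+1)2^{1-v}\le1/2$. So Assumption 1 holds with constants depending only on $d$.

Also, for $j\le L$, points of $E$ are at distance at least $2^{-j-v}\ge2^{-j}/(16L)$ from $2^{-j}\mathbb Z$.

*Step 2: the prior.* For each $\beta$, put $h=Ah_\beta$, and choose integers $j$ and $j_0$ with
$$2^{-j}\in[Lh,2Lh),\qquad\rho=2^{-j_0}\in(h^{\alpha\beta/d}/2,\ h^{\alpha\beta/d}].$$
Then $j\le L$. We restrict $\beta$ to a compact interval $\mathcal B\subset(0,\infty)$ on which $\alpha\beta<d$. By (A.7), if $\mathcal B$ is short enough, then $j(\beta')\ge j_0(\beta)$ for all $\beta,\beta'\in\mathcal B$. It suffices to treat such intervals.

Call a dyadic cube of side $2^{-i}$ a cube of level $i$, and call the cubes of level $j$ *cells*. Draw the following independently:

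- a uniformly random cube $D$ of level $j_0$, with center $z_D$;
- a random sign $\sigma_G$ for each cell $G$;
- a *mask* $\xi_{s,G'}$, uniform on $[-1,1]$, for each $s$ and each cube $G'$ with level in $[j_0,j)$.

Define
$$g_s=h^{b_s}\Big(\sigma_G+\frac1{2L}\sum_{G'\supset G}\xi_{s,G'}\Big)\ \text{ on each cell }G\subset D,\qquad g_s(y)=\tfrac14\|y-z_D\|_\infty^{\gamma_sd/\alpha}\ \text{ off }D .$$
When $\alpha=0$, $D$ is the whole cube and the second formula is not needed.

On a cell in $D$, both functions have sign $\sigma_G$, and $|g_s|/h^{b_s}\in[1/2,3/2]$. Off $D$, the ratio $g_P/g_Q^\gamma$ is constant. This gives Assumption 4.

For Assumption 3, the set $\{|g_Q|<t\}$ has mass $O(t^\alpha)$ off $D$. It meets $D$ only if $t>h^\beta/2$, and then $\mu(D)\lesssim\rho^d\lesssim t^\alpha$.

For Assumption 2, pairs of points off $D$ are covered by $\gamma_sd/\alpha\ge b_s\ge\beta_s$. Points of $\Omega$ in different cells are at distance $r\ge h/16$. If at least one lies in $D$, their values differ by $O(h^{b_s}+r^{b_s})=O(r^{\beta_s})$, using $\rho^{\gamma_sd/\alpha}\le h^{b_s}$ when $\alpha>0$.

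So the prior is supported on $\Pi(\theta)$, with fixed constants.

*Step 3: each test is tuned to few values of $\beta$.* Draw $x\sim\mu$, the covariates and the seed. These determine the tests, and their law does not depend on $\beta$.

For a test with weights $w$, call the $\lceil A\rceil$ weights of largest absolute value the *head*. Let the *tail* $w'$ be $w$ with the head set to zero. Such a split is standard for threshold functions (Servedio, 2007). Let $W_{s,i}$ be the sum of $w'$ over the points of sample $s$ in the level-$i$ cube containing $x$. Put
$$\Sigma_s=\max\Big\{\|w'\|,\ \max_{j_0\le i<j}h^{b_s}|W_{s,i}|/L\Big\}.$$
Say that $(w,s)$ is *tuned* to $\beta$ if $h^{b_s}|W_{s,j}|>\Sigma_s/A$. This requires $w'\ne0$.

By Markov's inequality, except with probability $O(L/A)$, the level-$i$ cube containing $x$ holds at most $An_s2^{-id}$ points of sample $s$, for all $s$ and $i\le L$. On this event, the Cauchy–Schwarz inequality and $n_sh_\beta^{d+2b_s}\le1$ give
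$$h^{b_s}|W_{s,j}|\le A^{C}\|w'\|\qquad\text{for all }\beta\in\mathcal B .$$

Suppose $(w,s)$ is tuned to both $\beta<\beta'$, and write $h',j',b_s'$ for the quantities belonging to $\beta'$. If $j'=j$, then $\beta'-\beta\lesssim1/\log n$ by (A.7). Otherwise $j_0\le j'<j$, and
$$\frac{\|w'\|}A<h'^{b'_s}|W_{s,j'}|<h'^{b'_s}LA\,|W_{s,j}|\le A^{C+2}\|w'\|\,\frac{h'^{b_s'}}{h^{b_s}} .$$
The first inequality uses tuning at $\beta'$, and the second uses tuning at $\beta$. By (A.7), $\beta'-\beta\lesssim\log A/\log n$.

Let $q_n(\beta)$ be the probability that some pair $(w,s)$ is tuned to $\beta$. We have shown that
$$\int_{\mathcal B}q_n\,d\beta\lesssim T\log A/\log n+L/A\to0. \tag{A.9}$$

*Step 4: untuned tests do not see the sign.* Fix $x$, covariates and a seed for which no pair is tuned to $\beta$. Fix $D\ni x$, and all signs except that of the cell $G\ni x$. Generate labels $Y^+$ and $Y^-$, for $\sigma_G=\pm1$, from the same masks and the same uniform variables. Put $\delta=\max_sh^{b_s}$, which is at most a negative power of $n$.

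Consider one test, and let $\Sigma=\max_s\Sigma_s$. The head labels of $Y^+$ and $Y^-$ agree except with probability $O(A\delta)$. This settles the case $w'=0$.

Otherwise, $\langle w',Y^+-Y^-\rangle$ has mean $2\sum_sh^{b_s}W_{s,j}$, of size at most $4\Sigma/A$. Its variance is at most $2\delta\Sigma^2$. So, except with probability $O(A^2\delta)$, the test's answer can change only if
$$|\langle w,Y^-\rangle-t|\le5\Sigma/A \tag{A.10}$$
for an endpoint $t$ of its interval. We show that (A.10) has probability $O(A^{-1/4})$.

We use two classical bounds. For independent Bernoulli variables $Y_i$ with means in $[1/4,3/4]$, the probability $\mathbb P(|\sum a_iY_i-t|\le z)$ is at most

- $Cz/\|a\|$, if every $|a_i|\le z$ (Berry–Esseen);
- $CK^{-1/2}$, if at least $K$ of the $|a_i|$ exceed $z$ (Kolmogorov–Rogozin; Rogozin, 1961).

First suppose $\Sigma\le\sqrt A\|w'\|$. Condition on the masks and take $z=5\|w'\|/\sqrt A$. If every tail weight has size at most $z$, apply the first bound to the tail. If not, every head weight has size above $z$, and the second bound applies. Either way, the probability is $O(A^{-1/2})$.

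Now suppose $\Sigma>\sqrt A\|w'\|$. Then $\Sigma=h^{b_s}|W_{s,i}|/L$ for some $s$ and $i$. Let $\xi$ be the corresponding mask, and condition on the others. Given $\xi$, the tail sum has mean $\text{const}\pm\xi\Sigma/2$ and standard deviation at most $\Sigma/\sqrt A$. It is within $A^{-1/4}\Sigma$ of that mean, except with probability $A^{-1/2}$.

Except with probability $O(A\delta)$, the head labels equal those generated with $\xi=0$, which are independent of $\xi$. Outside these exceptional events, (A.10) places $\xi$ in an interval of length $O(A^{-1/4})$ that is independent of $\xi$. This proves the bound.

*Step 5: conclusion.* Since $TA^{-1/4}\to0$, the classifier gives the same output for $Y^+$ and $Y^-$ with probability $1-o(1)$. The Bayes labels at $x$ are opposite, so its conditional error probability is at least $1/2-o(1)$.

The event $x\in D$ has probability $\rho^d$, independently of $x$, the covariates and the seed. On it, $|g_Q(x)|\ge h^\beta/2$. Therefore
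$$\sup_{\Pi(\theta)}\mathcal R_Q(\hat f)\gtrsim h^\beta\rho^d\,(1-q_n(\beta))\asymp A^{\beta(1+\alpha)}\,\Phi_\theta(1)\,(1-q_n(\beta)).$$
By (A.9) and Fatou's lemma, $\liminf q_n(\beta)=0$ for almost every $\beta\in\mathcal B$. Since $A$ exceeds every power of $\log n$, the classifier fails there. ∎
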